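# A Least Squares Proof for Tests of the Number of Common Latent Factors Between Two Short Panels

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the asymptotic theory behind the tests of Fortin (2023) for the number of latent factors shared by two short panels. One minus a sample canonical correlation is a residual sum of squares, and I read its expansion off the normal equations of the regression. This replaces the second-order perturbation analysis of the original proof, and the only perturbation result quoted is Weyl's inequality. The argument gives the expansions with their original remainders, the weighted chi-square null distributions, and divergence under the alternative, for both fixed and increasing dimension. In the increasing case I write out two conditions on which the original proof relies, and show by example that the results fail without them.

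**Keywords:** Canonical correlations, common factors, least squares residuals, large $n$ and fixed $T$ asymptotics.

**JEL codes:** C12, C23, C38.

## 1 Introduction

Two panels driven by latent factors may have some of these factors in common. Since factors are identified only up to rotation, the number they share is the dimension of an intersection of two subspaces. Fortin (2023) tests hypotheses on this dimension when the cross-section size $n$ is large and the time dimension is fixed. His main result expands the leading sample canonical correlations around one and derives the limit distribution of the resulting statistic. It is stated in his Propositions 2 and 3 for an ambient space of fixed dimension, and in his Propositions 4 and 5 for an increasing one.

The contribution of this paper is a simpler proof of these four propositions, which keep their numbers here. The original proof of Proposition 2 has three stages. It expands to second order a nonsymmetric product of four matrices, two of them inverses (his Lemma 11). It applies a second-order perturbation theorem for a multiple eigenvalue (his Proposition 6). It then shows that the resulting terms, which involve inverse eigenvalue gaps, combine into a projector (his Lemma 12). The stages are repeated at first order for Proposition 4 (his Lemmas 13 and 14).

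None of these stages is needed. Regress the leading canonical variates of the first estimated space on the second. The residual is of order $n^{-1/2}$, which explains the rate $n^{-1}$. The normal equations make it orthogonal to both true spaces up to order $n^{-1}$, which explains the projector. Squaring the residual gives Proposition 2. In the increasing dimensional case, the same sum of squares is a bias-corrected quadratic form, and substituting the true weights into it gives Proposition 4.

The closest earlier work is Andreou et al. (2019), who study unit canonical correlations in large panels by second-order expansions. Kim and Jung (2026) test for shared directions when both dimensions grow proportionally. As Fortin notes, the intersection dimension can also be expressed through a matrix rank. One could therefore start from a theorem on clustered eigenvalues or small singular values, as in Stewart (1984), Eaton and Tyler (1991, 1994), Robin and Smith (2000) or Fortin et al. (2022). That route leaves the main step inside the quoted theorem, and I use none of these results.

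The ingredients of my argument are classical. The regression view of canonical correlations goes back to Hotelling (1936), and Björck and Golub (1973) compute small angles between subspaces from residuals. Obtaining a projector from first-order conditions is the device behind the overidentification test of Hansen (1982). Lemma 1 is an elementary case of Davis and Kahan (1970), and is proved below. The substitution in Proposition 4 uses the stationarity of a Rayleigh quotient, and is close in spirit to the plug-in principle of Al-Sadoon (2017). My contribution is to combine these ideas into a direct proof.

Section 2 sets up the problem and the normal equations. Sections 3 and 4 state the results for fixed and increasing dimension. Section 5 compares the assumptions with the original ones, and Section 6 concludes. The proofs follow the references.

## 2 Framework

For $j=1,2$, let $\Pi_j$ be a nonrandom $m\times k_j$ matrix of rank $r_j$, observed through $\hat\Pi_j=\Pi_j+\Psi_j$. Let $k_0$ be the dimension of $\mathrm{col}(\Pi_1)\cap\mathrm{col}(\Pi_2)$. Matrices may depend on $n$, but $r_1$, $r_2$ and $k_0$ do not. The hypotheses are $H_0(k):k_0=k$ and $H_1(k):k_0<k$. I take $1\le k\le\min(r_1,r_2)$, since there is nothing to prove for $k=0$.

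Let the columns of $U_j$ be an orthonormal basis of $\mathrm{col}(\Pi_j)$, and put $C:=U_1'U_2$. Sections 3 and 4 each specify a sample counterpart $\hat C$.

**Definition 1** *The population and sample canonical correlations are $\rho_l:=\lambda_l(CC')$ and $\hat\rho_l:=\lambda_l(\hat C\hat C')$, where $\lambda_l$ denotes the $l$th largest eigenvalue. The test statistics are*
$$\xi(k):=n\sum_{l=1}^k(\hat\rho_l-1),\qquad \zeta(k):=n\sum_{l=1}^k(\hat\rho_l-1)^2 .$$

**Proposition 1** *Under $H_0(k)$, let the columns of $W$ be an orthonormal basis of $\mathrm{col}(\Pi_1)\cap\mathrm{col}(\Pi_2)$, and put $E_j:=U_j'W$. Then $U_1E_1=U_2E_2=W$ and $E_2=C'E_1$. The matrix $I-CC'$ is positive semi-definite, and the columns of $E_1$ are an orthonormal basis of its null space. In particular, $\rho_l=1$ for $l\le k$ and $\rho_l<1$ for $l>k$.*

**Definition 2** *Put $\hat D:=\mathrm{diag}(\hat\rho_1,\dots,\hat\rho_k)$. Let $\hat E_1$ have orthonormal columns and satisfy $\hat C\hat C'\hat E_1=\hat E_1\hat D$, and put $\hat E_2:=\hat C'\hat E_1$.*

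Definition 2 gives two exact identities:
$$\begin{bmatrix}I&\hat C\\ \hat C'&I\end{bmatrix}\begin{bmatrix}\hat E_1\\-\hat E_2\end{bmatrix}=\begin{bmatrix}\hat E_1(I_k-\hat D)\\0\end{bmatrix},\qquad
\begin{bmatrix}\hat E_1\\-\hat E_2\end{bmatrix}'\begin{bmatrix}I&\hat C\\ \hat C'&I\end{bmatrix}\begin{bmatrix}\hat E_1\\-\hat E_2\end{bmatrix}=I_k-\hat D. \tag{1}$$
The first plays the role of the normal equations, and the second that of the residual sum of squares.

Throughout, $\|\cdot\|$ is the spectral norm, and orders of magnitude refer to it. The Moore-Penrose inverse is $A^+$, the symbol $\Rightarrow$ means convergence in distribution, and $\delta_n$ is a positive sequence tending to zero. I use three textbook facts.

* **(F1)** Weyl's inequality: $|\lambda_l(A)-\lambda_l(B)|\le\|A-B\|$ for symmetric $A$ and $B$ (Bhatia 1997, Corollary III.2.6).
* **(F2)** If $\mathcal H$ is square and $\mathcal H'\mathcal H=I+O_p(\delta_n)$, then $\mathcal H=\mathcal O+O_p(\delta_n)$ with $\mathcal O$ orthogonal. To see this, replace the singular values of $\mathcal H$ by ones.
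* **(F3)** If $z\sim N(0,\Xi)$, then $\|z\|^2$ has the law of $\sum_l\lambda_l(\Xi)\chi_l^2$, where the $\chi_l^2$ are independent $\chi^2(1)$ variables.

The following rate is all that I need to know about eigenvectors.

**Lemma 1** *Let $A$ be a nonrandom positive semi-definite matrix of fixed size with $A^+=O(1)$, and let the $d$ orthonormal columns of $N$ span its null space. Let $\hat A=A+O_p(\delta_n)$ be symmetric, and let $\hat N$ hold orthonormal eigenvectors for its $d$ smallest eigenvalues. Then $\hat N=N\mathcal R+O_p(\delta_n)$ with $\mathcal R$ orthogonal.*

Suppose that $H_0(k)$ holds, that $(I-CC')^+=O(1)$ and that $\hat C=C+O_p(\delta_n)$. Apply Lemma 1 to $A=I-CC'$ and $\hat A=I-\hat C\hat C'$, and then multiply by $\hat C'$. This gives one orthogonal $\mathcal R$ such that
$$\hat E_j=E_j\mathcal R+O_p(\delta_n),\qquad j=1,2. \tag{2}$$

## 3 Fixed dimensional case

In this section $m$ and the two column spaces do not depend on $n$. Take $\hat C:=\hat U_1'\hat U_2$, where the estimators $\hat U_j$ satisfy the following condition.

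**Assumption 1** *For $j=1,2$ we have $\hat U_j'\hat U_j=I_{r_j}$ and $\hat U_j\mathcal H_j=U_j+\hat\Psi_j+O_p(n^{-1})$, where $\hat\Psi_j=O_p(n^{-1/2})$ and $\mathcal H_j'\mathcal H_j=I_{r_j}+O_p(n^{-1/2})$.*

Put $\hat\Psi:=\hat\Psi_1U_1'-\hat\Psi_2U_2'$ and $P:=U_1U_1'+U_2U_2'$. The matrix $P$ does not depend on $n$, and its null space is the orthogonal complement of $\mathrm{col}(\Pi_1)+\mathrm{col}(\Pi_2)$. Let the columns of $Q$ be an orthonormal basis of this null space. Under $H_0(k)$ there are $q:=m-r_1-r_2+k$ of them.

**Proposition 2** *Assumption 1 implies $\hat\rho_l=\rho_l+O_p(n^{-1/2})$ for all $l$. If $H_0(k)$ also holds, then*
$$\hat\rho_l=1+\lambda_l(-W'\hat\Psi'QQ'\hat\Psi W)+O_p(n^{-3/2}),\qquad l=1,\dots,k,$$
*and $\hat U_1\hat E_1=U_1E_1\mathcal R+O_p(n^{-1/2})$ with $\mathcal R$ orthogonal.*

Adding the $k$ expansions and using $vec(Q'\hat\Psi W)=(W\otimes Q)'vec(\hat\Psi)$ gives, under $H_0(k)$,
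$$\xi(k)=-\big\|(W\otimes Q)'\sqrt n\,vec(\hat\Psi)\big\|^2+O_p(n^{-1/2}). \tag{3}$$

**Assumption 2** *$\sqrt n\,vec(\hat\Psi)\Rightarrow N(0,\Sigma)$, where $\Sigma$ may be singular.*

**Proposition 3** *Suppose that Assumptions 1 and 2 hold, and put $\Xi:=(W\otimes Q)'\Sigma(W\otimes Q)$. Then*
$$\xi(k)\Rightarrow-\sum_{l=1}^{kq}\lambda_l(\Xi)\chi_l^2\ \text{ under }H_0(k),\qquad \xi(k)\xrightarrow{p}-\infty\ \text{ under }H_1(k).$$

Feasible critical values come from the same tools. Put $\hat W:=\hat U_1\hat E_1$, and let $\hat Q$ hold orthonormal eigenvectors for the $q$ smallest eigenvalues of $\hat U_1\hat U_1'+\hat U_2\hat U_2'=P+O_p(n^{-1/2})$. Given a consistent $\hat\Sigma$, put $\hat\Xi:=(\hat W\otimes\hat Q)'\hat\Sigma(\hat W\otimes\hat Q)$. Under $H_0(k)$, Proposition 2 and Lemma 1 with $A=P$ show that $\hat W$ and $\hat Q$ are consistent up to orthogonal right factors. Hence $\lambda_l(\hat\Xi)\xrightarrow{p}\lambda_l(\Xi)$ by (F1). Under $H_1(k)$ we have $\|\hat\Xi\|\le\|\hat\Sigma\|=O_p(1)$, so the critical values are bounded in probability.

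## 4 Increasing dimensional case

Now $m=n$, while $k_1$ and $k_2$ are fixed. Let $U_jS_jV_j'$ be a singular value decomposition of $n^{-1/2}\Pi_j$, with $S_j$ of size $r_j\times r_j$. Write $\Pi:=[\Pi_1:\Pi_2]$, and likewise $\Psi$ and $\hat\Pi$. Given a symmetric estimator $\hat\Phi$ of the second moments of the noise, put
$$G:=\tfrac1n\Pi'\Pi,\qquad \hat G:=\tfrac1n\hat\Pi'\hat\Pi-\hat\Phi,\qquad \hat\Psi:=\tfrac1n\Psi'\Psi-\hat\Phi .$$
Subscripts $i,j$ denote their $k_i\times k_j$ blocks. The symbols $\hat\Psi$, $\hat U_j$, $\Sigma$ and $\Xi$ are redefined in this section.

**Assumption 3** *(i) For $j=1,2$ we have $\hat V_j'\hat V_j=I_{r_j}$ and $\hat V_j\mathcal H_j=V_j+O_p(n^{-1/2})$ for some square $\mathcal H_j$. (ii) $\hat\Psi=O_p(n^{-1/2})$. (iii) $\frac1n\Psi'\Pi=O_p(n^{-1/2})$.*

**Assumption 4** *The matrices $S_j$, $S_j^{-1}$ and $(I-CC')^+$ are bounded.*

The population quantities can be computed from the triple $(G,V_1,V_2)$:
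$$S_j=(V_j'G_{j,j}V_j)^{1/2},\qquad L_j:=V_jS_j^{-1},\qquad C=L_1'G_{1,2}L_2,\qquad E:=\begin{bmatrix}L_1E_1\\-L_2E_2\end{bmatrix}. \tag{4}$$
Here $E_1$ holds orthonormal eigenvectors for the $k$ largest eigenvalues of $CC'$, and $E_2=C'E_1$. Under $H_0(k)$ these are the matrices of Proposition 1.

**Definition 3** *The estimators $\hat S_j$, $\hat L_j$, $\hat C$ and $\hat E$ are obtained by applying (4) to $(\hat G,\hat V_1,\hat V_2)$. Moreover $\hat U_j:=n^{-1/2}\hat\Pi_j\hat L_j$.*

Thus $\hat C=\hat U_1'\hat U_2-\hat L_1'\hat\Phi_{1,2}\hat L_2$, which is the bias-corrected matrix in Fortin's Definition 4.

**Proposition 4** *Assumptions 3 and 4 imply $\hat E=O_p(1)$ and $\hat\rho_l=\rho_l+O_p(n^{-1/2})$ for all $l$. If $H_0(k)$ also holds, then*
$$\hat\rho_l=1+\lambda_l(-E'\hat\Psi E)+O_p(n^{-1}),\qquad l=1,\dots,k,$$
*and there is an orthogonal $\mathcal R$ such that*
$$\hat E=E\mathcal R+O_p(n^{-1/2}),\qquad \hat U_1\hat E_1=U_1E_1\mathcal R+n^{-1/2}\Psi_1\hat V_1\hat S_1^{-1}\hat E_1+O_p(n^{-1/2}).$$

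For a limit distribution we need limits for $\sqrt n\,\hat\Psi$ and $E$.

**Assumption 5** *$\sqrt n\,vec(\hat\Psi)\Rightarrow N(0,\Sigma)$.*

**Assumption 6** *$G\to\bar G$ with $\mathrm{rank}(\bar G_{j,j})=r_j$. Apart from the $k_0$ largest, the eigenvalues of $\bar G_{1,1}^+\bar G_{1,2}\bar G_{2,2}^+\bar G_{2,1}$ are less than one.*

Let $\bar V_j$ hold orthonormal eigenvectors for the nonzero eigenvalues of $\bar G_{j,j}$. Define $\bar S_j$, $\bar L_j$, $\bar C$ and $\bar E$ by applying (4) to $(\bar G,\bar V_1,\bar V_2)$.

**Lemma 2** *Assumption 6 implies Assumption 4. Under $H_0(k)$ it also implies $E=\bar E\mathcal O+o(1)$, where $\mathcal O$ is orthogonal and may depend on $n$.*

The squared eigenvalues of a symmetric matrix have the same sum as its squared entries, and orthogonal conjugation preserves this sum. Proposition 4 and Lemma 2 therefore give, under $H_0(k)$,
$$\zeta(k)=n\|vec(E'\hat\Psi E)\|^2+o_p(1)=\big\|(\bar E\otimes\bar E)'\sqrt n\,vec(\hat\Psi)\big\|^2+o_p(1). \tag{5}$$

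**Proposition 5** *Suppose that Assumptions 3, 5 and 6 hold, and put $\Xi:=(\bar E\otimes\bar E)'\Sigma(\bar E\otimes\bar E)$. Then*
$$\zeta(k)\Rightarrow\sum_{l=1}^{k^2}\lambda_l(\Xi)\chi_l^2\ \text{ under }H_0(k),\qquad \zeta(k)\xrightarrow{p}\infty\ \text{ under }H_1(k).$$

For feasible critical values, take a consistent $\hat\Sigma$ and put $\hat\Xi:=(\hat E\otimes\hat E)'\hat\Sigma(\hat E\otimes\hat E)$. Under $H_0(k)$ we have $\hat E=\bar E\mathcal O\mathcal R+o_p(1)$, so $\lambda_l(\hat\Xi)\xrightarrow{p}\lambda_l(\Xi)$. Under $H_1(k)$ we have $\hat\Xi=O_p(1)$. At this step Fortin uses $\hat U_2'\hat U_1\hat E_1$ in place of $\hat E_2=\hat C'\hat E_1$. The two coincide when $\hat\Phi_{1,2}=0$, as in his application.

## 5 Discussion of the assumptions

Assumptions 1 and 2 are those of Fortin (2023). Assumptions 3, 5 and 6 are his Assumptions 6, 7 and 8 in block notation, with two points made explicit. In the examples below, $a_1,a_2,a_3$ are orthonormal vectors in $\mathbb R^n$ and $\hat V_j=V_j=I$.

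**Cross products of signal and noise.** His Assumption 6(iii) is printed for $\frac1n\Psi_j'\Pi_j$ only. His proof also treats the cross products $\frac1n\Psi_i'\Pi_j$, which appear in his Lemma 13, as $O_p(n^{-1/2})$. Assumption 3(iii) includes them, and they cannot be left unrestricted. Take
$$\Pi_1=\sqrt n\,a_1,\quad \Pi_2=\sqrt n\,[a_1:a_2],\quad \Psi_1=\sqrt n\,a_2,\quad \Psi_2=0,\quad \hat\Phi=\tfrac1n\Psi'\Psi .$$
The printed assumptions and $H_0(1)$ hold, with $\hat\Psi=0$. Yet $\hat C=(1,1)$, so $\hat\rho_1=2$ and $\zeta(1)=n$.

**Separation from one.** His Proposition 4 lists no counterpart of Assumption 4, although its proof inverts the gaps $1-\rho_l$, $l>k$. By Lemma 2, this assumption adds nothing to the hypotheses of Proposition 5. Also, his Assumption 8 is printed with $k$ where Assumption 6 has $k_0$. The two agree under the null, and his footnote 4 indicates that $k_0$ is intended under the alternative.

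One example shows that separation is needed in both places. Take $\Psi=0$, $\hat\Phi_{j,j}=0$, $\hat\Phi_{1,2}=-\mathrm{diag}(0,n^{-1/2})$ and
$$\Pi_1=\sqrt n\,[a_1:a_2],\qquad \Pi_2=\sqrt n\,[a_1:a_2\cos\tfrac1n+a_3\sin\tfrac1n].$$
Then $k_0=1$ and $\hat C=\mathrm{diag}(1,\cos\frac1n+n^{-1/2})$. For $k=1$ we have $E'\hat\Psi E=0$ but $\hat\rho_1=1+2n^{-1/2}+O(n^{-1})$, so the expansion fails. For $k=2$ the printed eigenvalue condition is empty and $H_1(2)$ holds, but $\zeta(2)\to4$.

## 6 Concluding remarks

Both limit distributions follow from the identities (1) and root-$n$ consistency of the canonical weights. The proof also explains why the rates differ. With fixed dimension, $I_k-\hat D$ is the square of a residual of order $n^{-1/2}$. With increasing dimension, the noise in the residual does not vanish, and the error in correcting for it enters $I_k-\hat D$ linearly.

## Proof of Proposition 1

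Since $\mathrm{col}(W)\subset\mathrm{col}(U_j)$, we have $U_jE_j=W$. Hence $E_1'E_1=I_k$ and $C'E_1=U_2'W=E_2$. Moreover $x'(I-CC')x=\|(I-U_2U_2')U_1x\|^2\ge0$. This vanishes exactly when $U_1x\in\mathrm{col}(W)$, that is, when $x\in\mathrm{col}(E_1)$. ∎

## Proof of Lemma 1

By (F1), the $d$ smallest eigenvalues of $\hat A$ are $O_p(\delta_n)$. So $\hat A\hat N=O_p(\delta_n)$, and hence $A\hat N=O_p(\delta_n)$. It follows that
$$\hat N-N(N'\hat N)=A^+A\hat N=O_p(\delta_n).$$
Since $\hat N$ and $N$ have orthonormal columns, $\mathcal H:=N'\hat N$ satisfies $\mathcal H'\mathcal H=I_d+O_p(\delta_n)$. Now apply (F2). ∎

## Proof of Proposition 2

By (F2), $\mathcal H_j=\mathcal O_j+O_p(n^{-1/2})$ with $\mathcal O_j$ orthogonal. Replacing $(\hat U_j,\mathcal H_j,\hat E_j)$ by $(\hat U_j\mathcal O_j,\mathcal O_j'\mathcal H_j,\mathcal O_j'\hat E_j)$ changes neither the assumption nor the conclusions. We may therefore suppose that $\mathcal H_j=I+O_p(n^{-1/2})$. Since $Q'U_j=0$, Assumption 1 then gives
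$$\hat U_j=U_j+O_p(n^{-1/2}),\qquad Q'\hat U_j=Q'\hat\Psi_j+O_p(n^{-1}). \tag{6}$$
Thus $\hat C=C+O_p(n^{-1/2})$, and the first claim follows from (F1).

Now let $H_0(k)$ hold. The $\rho_l$ do not depend on $n$, so (2) applies and gives $\hat U_j\hat E_j=W\mathcal R+O_p(n^{-1/2})$ for $j=1,2$. This proves the last claim. It also bounds the residual from regressing $\hat U_1\hat E_1$ on $\hat U_2$:
$$\hat e:=\hat U_1\hat E_1-\hat U_2\hat E_2=O_p(n^{-1/2}).$$

The block matrix in (1) is $[\hat U_1:\hat U_2]'[\hat U_1:\hat U_2]$, so (1) says that
$$\hat e'\hat e=I_k-\hat D,\qquad \hat U_1'\hat e=\hat E_1\,\hat e'\hat e,\qquad \hat U_2'\hat e=0 .$$
Hence $U_j'\hat e=\hat U_j'\hat e-(\hat U_j-U_j)'\hat e=O_p(n^{-1})$ for both $j$, and so $(I-QQ')\hat e=P^+P\hat e=O_p(n^{-1})$. Using (6), (2) and $E_j=U_j'W$, we obtain
$$\begin{aligned}\hat e&=QQ'\hat e+O_p(n^{-1})\\&=QQ'(\hat\Psi_1E_1-\hat\Psi_2E_2)\mathcal R+O_p(n^{-1})\\&=QQ'\hat\Psi W\mathcal R+O_p(n^{-1}).\end{aligned}$$
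Therefore
$$\hat D-I_k=-\hat e'\hat e=-\mathcal R'W'\hat\Psi'QQ'\hat\Psi W\mathcal R+O_p(n^{-3/2}),$$
and (F1) gives the expansion. ∎

## Proof of Proposition 3

Under $H_0(k)$, the vector inside the norm in (3) converges in distribution to $N(0,\Xi)$, and (F3) gives the limit. Under $H_1(k)$, Proposition 1 applied at $k_0$ gives $\rho_k<1$. Hence $\xi(k)/n\xrightarrow{p}\sum_{l\le k}(\rho_l-1)<0$ by Proposition 2. ∎

## Proof of Proposition 4

We first record that the construction (4) is stable. The statement is for arbitrary triples, because it is used again for Lemma 2.

**Lemma 3** *Apply (4) to any two triples $(G,V_1,V_2)$ and $(\tilde G,\tilde V_1,\tilde V_2)$ of the same fixed sizes, each made of a symmetric matrix and two matrices with orthonormal columns. Suppose that the first is nonrandom, with $G$ and $S_j^{-1}$ bounded. Suppose also that $\tilde G=G+O_p(\delta_n)$ and $\tilde V_j\mathcal H_j=V_j+O_p(\delta_n)$ for some square $\mathcal H_j$.*

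*(a) We have $\tilde E=O_p(1)$ and $\lambda_l(\tilde C\tilde C')=\lambda_l(CC')+O_p(\delta_n)$ for all $l$.*

*(b) If $I-CC'$ is positive semi-definite, with a $k$-dimensional null space and a bounded pseudoinverse, then $\tilde E=E\mathcal R+O_p(\delta_n)$ with $\mathcal R$ orthogonal.*

*Proof.* Replacing $\tilde V_j$ by $\tilde V_j\mathcal O_j$, with $\mathcal O_j$ orthogonal, turns $\tilde L_j$, $\tilde C$ and $\tilde E_j$ into $\tilde L_j\mathcal O_j$, $\mathcal O_1'\tilde C\mathcal O_2$ and $\mathcal O_j'\tilde E_j$. This leaves $\tilde E$ and the eigenvalues unchanged. Since $\mathcal H_j'\mathcal H_j=(\tilde V_j\mathcal H_j)'(\tilde V_j\mathcal H_j)=I+O_p(\delta_n)$, (F2) lets us suppose that $\tilde V_j=V_j+O_p(\delta_n)$.

The matrices $L_j$ and $C$ are smooth functions of the triple on the open set where both $V_j'G_{j,j}V_j$ are positive definite. The first triple stays in a compact subset of this set. So $\tilde L_j$ and $\tilde C$ are defined with probability approaching one, and $\tilde L_j=L_j+O_p(\delta_n)$ and $\tilde C=C+O_p(\delta_n)$. Part (a) follows from this and (F1). For (b), Lemma 1 gives $\tilde E_j=E_j\mathcal R+O_p(\delta_n)$ as in (2), and we multiply by $\tilde L_j$. ∎

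By the definitions and Assumption 3,
$$\hat G=G+\tfrac1n(\Pi'\Psi+\Psi'\Pi)+\hat\Psi=G+O_p(n^{-1/2}). \tag{7}$$
By Assumption 4, Lemma 3 applies to the population and sample triples with $\delta_n=n^{-1/2}$. Part (a) gives the first claim.

Now let $H_0(k)$ hold. Part (b) gives $\hat E=E\mathcal R+\Delta$ with $\Delta=O_p(n^{-1/2})$. Since $n^{-1/2}\Pi_jL_j=U_j$, the true weights annihilate the signal:
$$n^{-1/2}\Pi E=U_1E_1-U_2E_2=0 .$$
So (7) gives $E'\hat GE=E'\hat\Psi E$ and $\hat GE=O_p(n^{-1/2})$. The block matrix in (1) has blocks $\hat L_i'\hat G_{i,j}\hat L_j$, and therefore
$$\begin{aligned}I_k-\hat D=\hat E'\hat G\hat E&=\mathcal R'E'\hat GE\mathcal R+\Delta'\hat GE\mathcal R+\mathcal R'E'\hat G\Delta+\Delta'\hat G\Delta\\&=\mathcal R'E'\hat\Psi E\mathcal R+O_p(n^{-1}).\end{aligned}$$
The expansion follows from (F1).

Finally, $\hat U_1\hat E_1=n^{-1/2}\Pi_1\hat L_1\hat E_1+n^{-1/2}\Psi_1\hat L_1\hat E_1$. The first term is $U_1E_1\mathcal R+O_p(n^{-1/2})$, because $\hat L_1\hat E_1$ is the upper block of $\hat E$ and $n^{-1/2}\Pi_1$ is bounded. ∎

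## Proof of Lemma 2

Put $\delta_n:=\|G-\bar G\|+1/n$. Since $G_{j,j}=V_jS_j^2V_j'$,
$$\bar V_j=\bar G_{j,j}\bar V_j\bar S_j^{-2}=V_j\,(S_j^2V_j'\bar V_j\bar S_j^{-2})+O(\delta_n).$$
So Lemma 3 applies with $(\bar G,\bar V_1,\bar V_2)$ as the first triple and $(G,V_1,V_2)$ as the second. Part (a) gives $\rho_l\to\lambda_l(\bar C\bar C')$, so the $k_0$ largest eigenvalues of $\bar C\bar C'$ equal one.

Because $\bar G_{j,j}^+=\bar L_j\bar L_j'$, the matrix in Assumption 6 has the same nonzero eigenvalues as $\bar C\bar C'$. The remaining eigenvalues of $\bar C\bar C'$ are thus less than one, and $(I-CC')^+$ is bounded. By (F1), the $r_j$ nonzero eigenvalues of $G_{j,j}$ have positive finite limits, so $S_j$ and $S_j^{-1}$ are bounded. Under $H_0(k)$, part (b) gives $E=\bar E\mathcal O+o(1)$. ∎

## Proof of Proposition 5

By Lemma 2, Proposition 4 applies. Under $H_0(k)$, the vector inside the last norm in (5) converges in distribution to $N(0,\Xi)$, and (F3) gives the limit. Under $H_1(k)$, the number $1-\rho_k$ is a nonzero eigenvalue of $I-CC'$, so it is bounded away from zero by Assumption 4. Since $\hat\rho_k=\rho_k+o_p(1)$, we conclude that $\zeta(k)\ge n(1-\hat\rho_k)^2\xrightarrow{p}\infty$. ∎
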